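# How Much Interaction Does “Go With the Winners” Need?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A randomized search has two ways to improve on independent restarts. It can copy a run in progress, and it can let the fate of some runs decide how much effort the others receive. The “go with the winners” algorithms of Aldous and Vazirani [1] do both, and find a deepest leaf of a tree in time polynomial in its depth $d$ and its imbalance $\kappa$. Their analysis shows that copying alone is enough if the splitting rates are matched to the tree. The interaction serves to discover those rates, and it takes place at every level. Can it be removed, or at least made rare? For restarts there is an encouraging precedent: Luby, Sinclair and Zuckerman [8] gave one fixed schedule that comes within a logarithmic factor of the best tuned schedule.

We answer both questions in the black-box model of [1]. A *schedule* is a list of moves written down in advance, in which moves from dead particles are skipped free of charge. Schedules include splitting at preset rates, depth-first search with preset numbers of retries, and best-first search with preset priorities. For trees of imbalance at most a fixed $\kappa\ge16$ we prove the following worst-case results.

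- With a polynomial number of steps, of large enough degree, the best success probability of a schedule is $\exp(-\Theta(d/\log^2d))$.
- If independent schedules may be restarted and time-shared, the number of steps needed for success probability $1/2$ is $\exp(\Theta(d^{1/3}))$.
- If the schedule may be rewritten in the light of what has been seen, then $\Theta(d/\log^2d)$ rewritings are necessary and sufficient for polynomially many steps.

So there is no universal polynomial-time schedule for copying. The $d$ rounds of interaction in [1] can be reduced by a factor of order $\log^2d$, and by no more. One might have expected a factor $\log d$, since an unattended population can shrink polynomially in $\log d$ levels. The second logarithm comes from ordering the moves well. Section 2 gives the trade-offs for general $\kappa\ge16$ and larger budgets. Our algorithms are told $\kappa$ and $d$.

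The closest earlier statement is in [1], where an example is offered, without a formal class of algorithms or a proof, as one on which simple backtracking does badly. The sensitivity of fixed-rate splitting to its rates is studied in [5], and the effect of interaction on the stability of particle filters in [12]. Golowich et al. [6] show that myopic particle filters need $\Omega(\log d/\log\log d)$ particles in a related sampling problem. Backtracking and best-first search have good guarantees when they are supplied with side information, such as approximate counts [11], value estimates [10] or clues [9]. I know of no earlier lower bound for arbitrary schedules on trees of bounded imbalance, or for the number of rounds.

## 2 Finding deep vertices on a schedule

We use the model of [1]. Each non-leaf of a finite rooted tree carries a probability distribution on its children. A *step* draws a fresh random child of a non-leaf already reached. The algorithm keeps the child for later use, but learns only whether it is a leaf. It *succeeds* when it reaches the maximal depth $d$.

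Consider a single particle stepping down until it meets a leaf. Started at $v$, it visits $v'$ with probability $p(v'|v)$ and reaches depth $j$ with probability $a(j|v)$. When $v$ is the root we write $p(v')$ and $a(j)$. Let $\pi_i(v)=p(v)/a(i)$ for $v$ of depth $i$. The *imbalance* is the maximum over $0\le i<j\le d$ of
$$\kappa_{i,j}=\sum_v\pi_i(v)\left(\frac{a(j|v)\,a(i)}{a(j)}\right)^2 .$$
Let $\mathcal T(\kappa,d)$ be the class of trees of depth $d$ and imbalance at most $\kappa$. Since $\kappa_{i,i+1}=a(i)/a(i+1)$, these trees satisfy
$$a(i+1)\ge a(i)/\kappa. \tag{1}$$

A *schedule* is a well-ordered list of *instructions*. Each instruction has a *source*, which is either a starting vertex or an earlier instruction. To run the schedule, repeatedly execute the earliest unexecuted instruction whose source holds a non-leaf. This costs one step, and the instruction then holds a random child of that non-leaf. Instructions below a leaf are never executed and cost nothing. The starting vertex is the root unless we say otherwise. A schedule may be chosen at random, and may depend on $\kappa$, $d$ and the budget, but not on the tree.

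Throughout, $\kappa\ge16$, the budget is an integer number $W$ of steps, and
$$w=\frac{\ln W}{\ln\kappa}.$$
The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

**Theorem 1**
*(a) If $W\ge\kappa$, then for every random schedule there is a tree in $\mathcal T(\kappa,d)$ on which it succeeds within $W$ steps with probability at most $2\exp(-cd/w^2)$.*

*(b) If $W\ge(\kappa d)^C$, there is a random schedule which, on every tree in $\mathcal T(\kappa,d)$, succeeds within $W$ steps with probability at least $c\exp(-Cd/w^2)$.*

A *portfolio* is a sequence of schedules chosen in advance, perhaps at random, and run with independent draws. They are started in order, and the steps are shared among them by any adaptive rule.

**Corollary 2** *If $d\ge C\ln\kappa$, the least budget with which a portfolio succeeds with probability at least $1/2$ on every tree in $\mathcal T(\kappa,d)$ is*
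$$\exp\Big(\Theta\big((d\ln^2\kappa)^{1/3}\big)\Big).$$

To measure interaction, let an algorithm work in *rounds*. In each round it chooses a schedule using everything seen so far, with any vertices reached so far as starting vertices. It runs the schedule and ends the round whenever it likes. The basic “go with the winners” algorithm uses $d$ rounds.

**Theorem 3**
*(a) If $W\ge\kappa$, an algorithm that uses at most $r$ rounds and $W$ steps, and succeeds with probability at least $1/2$ on every tree in $\mathcal T(\kappa,d)$, has $r\ge cd/w^2$.*

*(b) If $W\ge(\kappa d)^C$, then $C(1+d/w^2)$ rounds and $W$ steps suffice for success probability $0.99$ on every tree in $\mathcal T(\kappa,d)$.*

Both upper bounds use the following algorithm. Fix an integer $\ell$ such that
$$R:=\kappa^\ell\ge(\kappa d)^{C_0}, \tag{2}$$
where $C_0\ge4$ is an absolute constant, large enough that $R$ exceeds each fixed polynomial in $\kappa d$ that arises below. Fix depths $i_0<i_1<\dots<i_m\le d$ with gaps at most $\ell$. A *trial* of stage $t$ moves one particle down from depth $i_{t-1}$ until it reaches depth $i_t$, in which case it is *successful*, or stops earlier at a leaf.

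**Algorithm G.** *“Graded search.”* Begin with a list $P_0$ of $N_0=\lceil\kappa\rceil$ vertices at depth $i_0$. Draw $U_1,\dots,U_m$ independently and uniformly from $[0,1]$.

> At stage $t=1,\dots,m$, go through the *grades* $y\in\mathbb Z$ in increasing order. In grade $y$, run a Poisson$(R^{y+U_t})$ number of trials from each entry of $P_{t-1}$. End the stage on completing the first grade $y_t$ that contains a successful trial. Let $P_t$ list the endpoints of its successful trials, and let $N_t$ be their number.

Although this looks adaptive, it is the beginning of the run of a schedule. Draw all the Poisson numbers in advance, attaching stage-$t$ trials of every grade to the end of every stage-$(t-1)$ trial. Label a stage-$t$ trial by the sequence of $t$ grades along its ancestry. List the trials in lexicographic order of labels, each label preceding its extensions. Almost surely each source has finitely many trials below any given grade, so the list is well-ordered. Everything attached to an unsuccessful trial is skipped, and so the run follows Algorithm G. If some $P_{t-1}$ cannot reach depth $i_t$, we count Algorithm G as having failed.

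An observer can compute
$$\nu_t=N_{t-1}\sum_{y\le y_t}R^{y+U_t},\qquad \hat q_t=N_t/\nu_t .$$

**Lemma 4** *Suppose that the tree is in $\mathcal T(\kappa,d)$, that (2) holds, and that the entries of $P_0$ are independent with law $\pi_{i_0}$.*

*(a) With probability at least $c\exp(-77m/\ell)$, Algorithm G completes stage $m$ within $R^4$ steps.*

*(b) If $m\le\ell$, then with probability at least $c$ it does so and, for every $t\le m$, the product $\hat q_1\cdots\hat q_t$ is within a factor $R^2$ of $a(i_t)/a(i_0)$.*

The quantity $w^2$ arises as follows. Take $\ell$ of order $w$. It turns out that $\ln N_t$ is roughly uniform on $[0,\ln R]$. About once in $\ell$ stages, and so once in $\ell^2$ levels, the population falls below $\kappa$. At such a bottleneck every survivor may be headed for a distant dead end. The lower bounds show that no ordering of the instructions can make such accidents substantially rarer.

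## 3 Backtracking

Several familiar searches are schedules.

Splitting at preset rates becomes a schedule when the offspring numbers are drawn in advance and the instructions are listed level by level. Listing them in depth-first order instead gives backtracking with a preset number of retries at each vertex. With geometric numbers of retries we get a walk that moves to its parent or to a fresh child with probabilities depending on depth, and returns at once from a leaf. This is a walk of Sinclair–Jerrum type [11] whose guidance depends on depth alone.

More generally, give each potential draw an *address* $(k_1,\dots,k_i)$, meaning the $k_i$-th draw from the result of $(k_1,\dots,k_{i-1})$. Assign the addresses distinct priorities in a well-ordered set, and always make the available draw of least priority. List the addresses in the (possibly transfinite) order in which this rule would process them if no leaf were met before depth $d$. Deleting the addresses below leaves does not change the relative order of the rest, so this best-first search is a schedule.

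A single particle with enough memory to learn the rates need not follow a schedule. To such a particle it is Theorem 3 that applies.

## 4 Proof of the lower bounds

Let $W\ge\kappa$, and put
$$\rho=\sqrt\kappa/2,\qquad n=\lceil\log_\rho(16W)\rceil,\qquad m=n+4,\qquad D=4nm+2.$$
Since $\rho\ge\kappa^{1/4}$, we have $n\le9w$ and $D\le470w^2$.

For $x\in G=\{0,\dots,4n\}^m$, *window $x$* consists of $D$ levels below an entrance vertex.

- The first step gives a *sound* non-leaf with probability $1/(4\rho)$, and otherwise a *doomed* non-leaf. Descendants within the window inherit this status.
- Next come $m$ blocks of $4n$ levels. At each of the first $x_t$ levels of block $t$, called *thinning* levels, a step gives a non-leaf with probability $1/\rho$ and otherwise a leaf. At the other levels it always gives a non-leaf.
- The last step gives a leaf from a doomed vertex, and an *exit* from a sound one.

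Define a random point $X\in G$ by
$$X_t=n+2nb_t+f_t,$$
where the $b_t\in\{0,1\}$ and $f_t\in\{0,\dots,n-1\}$ are all independent and uniform.

The hard tree stacks $K=\lfloor(d-1)/D\rfloor$ windows, each exit being an entrance to the next window. All copies of the $j$-th window use the same vector $X^{(j)}$, and these vectors are independent copies of $X$. Paths lead from the last exits to depth $d$.

This tree is always in $\mathcal T(\kappa,d)$. Indeed, on a given level $i<j$ the function $a(j|\cdot)$ has only one nonzero value, and takes it at every non-leaf that is not doomed. Those vertices have $\pi_i$-mass at least $1/(4\rho^2)=1/\kappa$. Hence $\kappa_{i,j}\le\kappa$.

We may assume that schedules are finite. The first $W$ instructions executed are determined by at most $W$ binary answers, so only finitely many instructions can ever be among them. Delete the others.

**Lemma 5** *Any fixed schedule started at the entrance of window $X$ reaches an exit within $W$ steps with probability at most $31/32$.*

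We first deduce the lower bounds. Consider a round that begins when steps have been taken in exactly the first $k$ windows. Condition on the past and on the schedule chosen. The vectors $X^{(j)}$, $j>k$, are still independent copies of $X$. Attach independent randomness to every instruction, and imagine the schedule run to its end.

Let $j>k$, and condition also on the vectors and outcomes in the windows before the $j$-th. The instructions of window $j$ that descend from an entrance now form a fixed schedule. All the entrances have identical subtrees, so we may identify them. By Lemma 5, the conditional probability that an exit of window $j$ is reached within the first $W$ steps *taken in that window* is at most $31/32$. Therefore
$$\Pr(\text{the round exits window }k+h\text{ within }W\text{ steps})\le(31/32)^h. \tag{3}$$

Taking $k=0$ and $h=K\ge d/D-1$ proves Theorem 1(a).

By (3), the expected number of windows newly entered in a round is at most $\sum_{h\ge0}(31/32)^h=32$. An algorithm that succeeds with probability $1/2$ therefore has $32r\ge K/2$. As also $r\ge1$, we get $65r\ge K+1\ge d/D$. This proves Theorem 3(a).

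A portfolio starts at most $W$ schedules, and the same random tree is hard for each of them. So success with probability $1/2$ requires $2W\exp(-cd/w^2)\ge1/2$, which gives $\ln^3W\ge(c/2)\,d\ln^2\kappa$. When $d\ge C\ln\kappa$ this excludes $W=\lceil\kappa\rceil$, and hence all smaller budgets too. This proves the lower bound in Corollary 2.

Lemma 5 rests on a fact about orders. For $x\ne x'$ in $G$, write $x\ll x'$ if $x'_t\ge x_t+n$ at the first coordinate $t$ where they differ. This relation is transitive. Let $e_s$ be the $s$-th unit vector. The next lemma says that a function increasing along $\ll$ has many jumps, where a unit increase in an early coordinate makes up for a large decrease in the last.

**Lemma 6** *Let $\Psi:G\to\mathbb R\cup\{\infty\}$ satisfy $\Psi(x)\le\Psi(x')$ whenever $x\ll x'$. With probability at least $1/8$ there is an $s\le n$ such that*
$$\Psi(X)\le\Psi(X+e_s-ne_m). \tag{4}$$

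**Proof of Lemma 6.** Order $G$ by $\Psi$, breaking ties lexicographically, and call this total order $\prec$. Then $x\ll x'$ implies $x\prec x'$.

Fix $s\le n$ and write $X=(u,g+f_s,Y)$, where $u$ consists of the first $s-1$ coordinates and $g=n+2nb_s$. Let $x^*$ be the $\prec$-largest point of $G$ of the form $(u,g,y)$. Every point $(u,g+n,y)$ lies above $x^*$. For each suffix $y$, let $\alpha(y)$ be the largest $f\in\{0,\dots,n-1\}$ with $(u,g+f,y)\preceq x^*$. Then
$$(u,g+\alpha(y),y)\preceq x^*\prec(u,g+\alpha(y)+1,y), \tag{5}$$
and $y\ll y'$ implies $\alpha(y)\ge\alpha(y')$.

Let $A_s$ be the event $f_s=\alpha(Y)$. Given all the other variables, exactly one value of $f_s$ produces $A_s$. Thus $\Pr(A_s)=1/n$.

For $s<t\le n$, condition on everything except $f_s$, $f_t$ and $b=(b_{s+1},\dots,b_t)$. Let $I_b$ be the set of values of $\alpha(Y)$ as $f_t$ varies. If $b$ precedes $b'$ lexicographically, then $Y\ll Y'$ for the corresponding suffixes, whatever the two values of $f_t$. Hence $\min I_b\ge\max I_{b'}$, and so $\sum_b|I_b|\le n+2^{t-s}$. The event $A_s\cap A_t$ requires $f_s\in I_b$, and then determines $f_t$. Therefore
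$$\Pr(A_s\cap A_t)\le\frac{n+2^{t-s}}{2^{t-s}n^2}=\frac{2^{-(t-s)}}{n}+\frac1{n^2}.$$
The number of events $A_1,\dots,A_n$ that occur thus has mean $1$ and second moment at most $1+2+1=4$. By Cauchy–Schwarz, at least one occurs with probability at least $1/4$.

Next let $B_s$ be the event $\alpha(Y-ne_m)\ne\alpha(Y)$. Condition on everything except $f_s$ and $b_{s+1},\dots,b_m$. List the $2^{m-s}$ possible suffixes lexicographically as $Y_1,Y_2,\dots$. Then
$$Y_1-ne_m\ll Y_1\ll Y_2-ne_m\ll Y_2\ll\cdots.$$
Along this chain $\alpha$ is non-increasing, so it changes fewer than $n$ times. It follows that $\Pr(A_s\cap B_s)\le2^{s-m}$. These bounds sum over $s\le n$ to less than $1/8$.

So with probability at least $1/8$, some $A_s$ occurs without $B_s$. Then (5) gives $X\preceq x^*\prec X+e_s-ne_m$, which implies (4). ∎

**Proof of Lemma 5.** Number the instructions $1,2,\dots$. Call those at the first level *founders*. Say that an instruction *arrives* if it holds a non-leaf, sound or doomed, at the end of block $m$. Arrivals depend only on the coins at thinning levels, and arrivals below different founders are independent.

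Let $\Phi(x)$ be the least $\tau$ such that, in window $x$, some instruction numbered at most $\tau$ arrives with probability at least $1/2$. Put
$$\Psi(x)=\min\{\Phi(x'):x'\in G,\ x\ll x'\}.$$
In both definitions the minimum of the empty set is $\infty$. By transitivity, Lemma 6 applies to $\Psi$.

Fix a value $x$ of $X$ for which (4) holds for some $s$. It suffices to show that in window $x$ the schedule fails with probability at least $1/4$. Put $\tau=\Psi(x)$. Since $x+e_s-ne_m\ll x+e_s$, inequality (4) gives
$$\tau\le\Phi(x+e_s). \tag{6}$$

*An exit before instruction $\tau$ is unlikely.* Let $r_j$ be the probability, in window $x$, that a descendant of founder $j$ numbered below $\tau$ arrives. Define $r'_j$ likewise in window $x+e_s$. By (6), $\prod_j(1-r'_j)>1/2$, so $\sum_jr'_j\le\ln2$.

Window $x+e_s$ has one extra thinning level. The first arriving descendant in window $x$ survives that level with probability $1/\rho$, so $r'_j\ge r_j/\rho$. Soundness is independent of arrival. Hence an exit numbered below $\tau$ occurs with probability at most
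$$\frac1{4\rho}\sum_jr_j\le\frac{\ln2}4<\frac3{16}.$$
If $\tau=\infty$ we are done.

*The budget is often spent before instruction $\tau$.* Suppose $\tau<\infty$. Choose $x'\gg x$ with $\Phi(x')=\tau$, and let $t$ be the first coordinate where they differ. The two windows agree through level $x_t$ of block $t$. The next $n$ levels are thinning levels in $x'$ and not in $x$.

Let $H$ count the instructions numbered at most $\tau$, at level $x_t+n$ of block $t$, that are executed in window $x$. Couple the windows where they agree. Each of these $H$ instructions holds a non-leaf in window $x'$ with conditional probability $\rho^{-n}$. Any arrival numbered at most $\tau$ in $x'$ passes through one of them. Thus
$$\tfrac12\le\Pr(H>W)+W\rho^{-n}\le\Pr(H>W)+\tfrac1{16}.$$
When $H>W$, the first $W$ instructions executed in window $x$ are all numbered below $\tau$. The failure probability is therefore at least $7/16-3/16=1/4$. ∎

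## 5 Proof of Lemma 4

**The population sizes.** Let $\eta_t$ be the empirical distribution of $P_t$. Put
$$q_t=\sum_v\eta_{t-1}(v)\,a(i_t|v),\qquad \phi_t(v')=\frac1{q_t}\sum_v\eta_{t-1}(v)\,p(v'|v),\qquad \Lambda_t=q_t\nu_t,$$
where $v'$ has depth $i_t$.

Condition on the earlier stages, and suppose $q_t>0$. Given $U_t$, the number of successful trials of grade at most $y$ is Poisson with mean
$$\lambda=q_tN_{t-1}R^{y+U_t}/(1-1/R),$$
and grade $y$ itself contributes a fraction $1-1/R$ of this mean. Sum over $y$ and integrate over $U_t$. The exponent $y+U_t$ then sweeps the real line, and we get
$$\Pr(N_t=k,\ \Lambda_t\in d\lambda)=e^{-\lambda}\frac{((1-1/R)\lambda)^k}{k!}\,\frac{d\lambda}{\lambda\ln R},\qquad k\ge1.$$
This law does not depend on the past. (Randomly shifting a geometric sequence is a familiar device in online search [7].) In particular,
$$\Pr(N_t=k)=\frac{(1-1/R)^k}{k\ln R}, \tag{7}$$
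and given $N_t=k$, the variable $\Lambda_t$ has the Gamma$(k,1)$ law.

By Poisson thinning we may therefore generate the run in the following order.

1. Draw the independent pairs $(N_t,\Lambda_t)$, $1\le t\le m$.
2. For $t=1,\dots,m$, fill $P_t$ with $N_t$ independent draws from $\phi_t$, stopping if $q_t=0$.
3. Draw the number of unsuccessful trials in stage $t$, which is Poisson with mean $\Lambda_t(1-q_t)/q_t$.

Given the sizes and the lists, stage $t$ has $N_t/q_t$ trials in expectation.

Let $A$ be the event that $\kappa\le N_t\le R$ for all $t$. By (7), each $N_t$ falls outside this range with probability at most $(2+\ln\kappa)/\ln R\le2/\ell$. Hence
$$\Pr(A)\ge e^{-4m/\ell}. \tag{8}$$
Write $\mathbf P$ and $\mathbf E$ for probability and expectation given $A$. Put $\xi_t=\sqrt{\kappa/N_t}$ for $0<t<m$, and $\xi_0=\xi_m=1$. Under $\mathbf P$ these are independent and at most $1$. Since $\sum_{k\ge\kappa}k^{-3/2}\le3/\sqrt\kappa$, (7) gives
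$$\mathbf E\,\xi_t\le6/\ln R\le3/\ell\qquad(0<t<m). \tag{9}$$

**A change of measure.** For $t\le u$ and $v$ of depth $i_t$, define
$$h_{t,u}(v)=\frac{a(i_u|v)\,a(i_t)}{a(i_u)},\qquad Z_t=q_1\cdots q_t\,\frac{a(i_0)}{a(i_t)},$$
with $Z_0=1$, and $Z_t=0$ once the run has stopped. Under $\pi_{i_t}$ the function $h_{t,u}$ has mean $1$ and second moment at most $\kappa$. Write $\eta(f)$ for the integral of $f$ against $\eta$. From the definitions,
$$Z_t\,\phi_t(h_{t,u})=Z_{t-1}\,\eta_{t-1}(h_{t-1,u}),\qquad Z_u=Z_{u-1}\,\eta_{u-1}(h_{u-1,u}). \tag{10}$$
Thus, given the sizes, $Z_t\eta_t(h_{t,m})$ is a martingale ending at $Z_m$. The same one-step calculation shows by induction that $\mathbf E[Z_t\eta_t(f)]=\pi_{i_t}(f)$ for every $f$.

We use the distinguished-path construction of [2]. Define a law $Q$ as follows. Draw the sizes as under $\mathbf P$. Independently, let $v_0,\dots,v_m$ be the positions at depths $i_0,\dots,i_m$ of a single particle from the root, conditioned to reach $i_m$. For $t=0,\dots,m$, put $v_t$ in a uniformly random place in $P_t$, and fill the other places as under $\mathbf P$. Note that $v_t$ has density $h_{t,m}$ with respect to $\pi_{i_t}$.

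The law of the sizes and lists under $Q$ has density $Z_m$ with respect to $\mathbf P$. To see this, sum over the choice of one entry $v_t$ from each list. The density is
$$\frac{a(i_0)}{a(i_m)}\sum_{v_0\in P_0,\dots,v_m\in P_m}\frac1{N_0}\prod_{t=1}^m\frac{p(v_t|v_{t-1})}{N_t\,\phi_t(v_t)}.$$
Summing over $v_0,v_1,\dots,v_m$ in turn produces the factors $q_1,\dots,q_m,1$, as required.

**An upper bound on $Z_m$.** Let $z_u$ be the $Q$-expectation of $Z_u$ given the sizes and the path. Given also the lists before $P_t$, the $Q$-expectation of $Z_t\eta_t(h_{t,u})$ is, by (10),
$$\frac{Z_t\,h_{t,u}(v_t)}{N_t}+\Big(1-\frac1{N_t}\Big)Z_{t-1}\,\eta_{t-1}(h_{t-1,u}).$$
For $t=0$ the second term is $1-1/N_0$. Put $g_{t,u}=h_{t,u}(v_t)/\kappa$. Iterating from $t=u-1$ down to $0$ gives
$$z_u\le1+\sum_{t<u}z_t\,\xi_t^2\,g_{t,u}.$$
Unrolling this, we obtain an expansion of the kind used in [3, 4]:
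$$z_m\le1+\sum_{k\ge1}\ \sum_{0\le t_1<\dots<t_{k+1}=m}\ \prod_{j=1}^k\xi_{t_j}^2\,g_{t_j,t_{j+1}}.$$

To exploit the rarity of bottlenecks, we share each factor $\xi_t^2$ between the two links of the chain that meet at $t$. Define
$$\beta_{t,u}=e^{-(u-t)/\ell}\,\xi_t\,\xi_u\,g_{t,u}.$$
Since $\xi_{t_1}\le1=\xi_m$, each product above is at most $e^{m/\ell}\prod_j\beta_{t_j,t_{j+1}}$. Hence
$$z_m\le e^{m/\ell}\prod_{t<u}(1+\beta_{t,u})\le\exp\Big(\frac m\ell+\sum_{t<u}\beta_{t,u}\Big).$$

By Cauchy–Schwarz, $E_Q\,g_{t,u}=\pi_{i_t}(h_{t,u}h_{t,m})/\kappa\le1$. The path is independent of the sizes, and $\sum_{j\ge1}e^{-j/\ell}\le\ell$. So (9) gives
$$E_Q\sum_{t<u}\beta_{t,u}\le m\ell\,(3/\ell)^2+2\ell\,(3/\ell)+1=9m/\ell+7.$$
The three terms count the pairs with zero, one and two indices in $\{0,m\}$. Two applications of Markov's inequality, each with error $1/8$, yield
$$Q(Z_m\le z^*)\ge3/4,\qquad z^*=8\exp(73m/\ell+56). \tag{11}$$

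**Lower bounds on $Z_t$ and $q_t$.** Put $\delta=1/(64\kappa d^2)$. By the martingale property and Cauchy–Schwarz,
$$Q(Z_t<\delta)=\mathbf E[Z_t\eta_t(h_{t,m});Z_t<\delta]\le\big(\pi_{i_t}(h_{t,m}^2)\;\mathbf E[Z_t;Z_t<\delta]\big)^{1/2}\le\sqrt{\kappa\delta}.$$
The descendants of the set $\{h_{t-1,t}<\delta\}$ have $\pi_{i_t}$-mass at most $\delta$. Applying Cauchy–Schwarz to the density of $v_t$, we get
$$Q\big(h_{t-1,t}(v_{t-1})<\delta\big)\le\sqrt{\kappa\delta}.$$
Outside this last event, (1) gives $q_t\ge a(i_t|v_{t-1})/N_{t-1}\ge\delta/R^2$.

Let $F$ be the event that $Z_t\ge\delta$ and $q_t\ge\delta/R^2$ for all $1\le t\le m$. Then $Q(F)\ge1-2m\sqrt{\kappa\delta}\ge3/4$. With (11),
$$\mathbf P(F)\ge\frac{Q(F,\ Z_m\le z^*)}{z^*}\ge\frac1{2z^*}. \tag{12}$$

**Conclusion.** Given sizes and lists in $F$, the expected number of steps is at most
$$\sum_t(i_t-i_{t-1})N_t/q_t\le dR^3/\delta\le R^4/4.$$
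So the run takes at most $R^4$ steps with conditional probability at least $3/4$. Together with (8) and (12), this proves (a).

For (b) we have $m\le\ell$, so $z^*$ is bounded by an absolute constant. Since $\mathbf EZ_t=1$, the event
$$F'=F\cap\{Z_t\le4z^*d\text{ for all }t\}$$
has $\mathbf P(F')\ge1/(4z^*)$. Given the sizes and lists, both $\prod_{s\le t}\Lambda_s/N_s$ and $\prod_{s\le t}(N_s-1)/\Lambda_s$ are positive martingales of mean $1$. With probability at least $3/4$, neither ever exceeds $8$. In that case, on $F'$,
$$\hat q_1\cdots\hat q_t\,\frac{a(i_0)}{a(i_t)}=Z_t\prod_{s\le t}\frac{N_s}{\Lambda_s}\in\big[\delta/8,\ 32z^*d\,2^\ell\big]\subset[R^{-2},R^2].$$
This and the step bound hold together with conditional probability at least $1/2$. Using (8) again proves (b). The constant $c$ obtained here does not depend on $C_0$. ∎

## 6 Proof of the upper bounds

Take $\ell=\lfloor w/12\rfloor$. If $W\ge(\kappa d)^C$ with $C\ge24C_0$, then $\ell\ge w/24$, condition (2) holds, and $R^{12}\le W$.

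Theorem 1(b) is Lemma 4(a) with $i_0=0$, $i_m=d$ and $m=\lceil d/\ell\rceil$.

For Corollary 2, put $L=(d\ln^2\kappa)^{1/3}$ and apply Theorem 1(b) with budget $\lceil(\kappa d)^Ce^L\rceil$. Each run succeeds with probability at least $ce^{-CL}$, so $O(e^{CL})$ restarts suffice. Since $d\ge\ln\kappa$, we have $\ln(\kappa d)=O(L)$, and the total cost is $e^{O(L)}$.

It remains to prove Theorem 3(b), for which we may assume $d\ge2$. The plan is to guess the next $\ell^2$ splitting rates with Algorithm G, and to check the guess with a large population.

Given $1=s_0=s_1\ge\dots\ge s_j>0$, a *splitting run* starts $B$ particles at the root. At each depth $i<j$, every particle at a non-leaf is independently replaced by a number of copies with mean $s_i/s_{i+1}$, obtained by random rounding. Each copy then takes a step. This is Algorithm 2 of [1], and it is a random schedule.

Let $S_i$ be the number of particles reaching depth $i$, and put $\mu_i=Ba(i)/s_i$. We quote Lemma 2 and equation (8) of [1]: *the expected number of particles reaching a vertex $v$ of depth $i$ is $\mu_i\pi_i(v)$, and*
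$$\operatorname{var}S_i\le\kappa\,\mu_i^2\sum_{k=0}^i\frac1{\mu_k}.$$

Put $\epsilon=\kappa(d+1)/R$ and $\gamma=4(d+1)\epsilon$. If all $\mu_i\ge R$, there are two consequences.

(i) By Chebyshev's inequality, with probability at least $1-\gamma$ every $S_i$ is within a factor $2$ of $\mu_i$.

(ii) A uniformly chosen particle at depth $j$ has law within $\sqrt\epsilon$ of $\pi_j$ in total variation. Indeed, replacing the normalizer $S_j$ by $\mu_j$ gives $\pi_j$ exactly, and the error, including the case $S_j=0$, is at most $E|S_j/\mu_j-1|$.

**Algorithm H.** Maintain a depth $j$ and numbers $s_0\ge\dots\ge s_j$, starting from $j=1$ and $s_0=s_1=1$. Until $j=d$, repeat the following *attempt* of three rounds.

> 1. Make $\lceil\kappa\rceil$ independent splitting runs to depth $j$ with $B=\lceil2R\rceil$. Form $P_0$ by choosing one depth-$j$ particle uniformly from each.
> 2. Run Algorithm G from $P_0$ to depth $j'=\min(d,j+\ell^2)$, with $m\le\ell$ stages. Tentatively put $s_i=s_j\hat q_1\cdots\hat q_t$ for $i_{t-1}<i\le i_t$, and replace the sequence by its running minimum.
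> 3. Make a splitting run to depth $j'$ with these numbers and $B=\lceil2R^6\rceil$. If every $S_i\ge R^2$, *accept*: set $j=j'$, replace each $s_i$ by $S_is_i/B$, and take the running minimum.
>
> Cut each round off after $R^{11}$ steps. If a round fails or is cut off, or the attempt is not accepted, restore the old state.

Call a state *valid* if $s_i$ is within a factor $2$ of $a(i)$ for all $i\le j$. The initial state is valid. Since $a(i)$ is non-increasing, taking running minima preserves any such multiplicative bound.

*An attempt accepts an invalid state with probability at most $\gamma$.* Condition on the tentative numbers. If all $\mu_i\ge R$ in round 3, then by (i) the new values $a(i)S_i/\mu_i$ are valid except with probability $\gamma$. If some $\mu_i<R$, Markov's inequality bounds the chance of acceptance by $1/R\le\gamma$.

*From a valid state, an attempt is accepted with probability at least $c/2$,* where $c$ is the constant of Lemma 4. In round 1 all $\mu_i$ lie in $[R,6R]$. By (i) and (ii), except with probability $\lceil\kappa\rceil(\gamma+\sqrt\epsilon)$, the round is not cut off and $P_0$ agrees under a coupling with an independent sample from $\pi_j$.

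For such a sample, Lemma 4(b) and (1) show that with probability at least $c$, round 2 finishes and every tentative $s_i$ is within a factor $2R^3\le R^4$ of $a(i)$. In round 3 all $\mu_i$ then lie in $[2R^2,3R^{10}]$. By (i), except with probability $\gamma$, that round accepts within $6dR^{10}\le R^{11}$ steps. By (2), the exceptional probabilities total at most $c/2$.

At most $k=\lceil d/\ell^2\rceil$ acceptances are needed. The expected number of attempts before we finish or enter an invalid state is therefore at most $2k/c$. Allow $M=\lceil400k/c\rceil$ attempts. The failure probability is at most $1/200+M\gamma\le0.01$. There are at most $3M=O(1+d/w^2)$ rounds, and at most $3MR^{11}\le R^{12}\le W$ steps. The last accepted run contains a particle at depth $d$. ∎

## 7 Miscellaneous remarks

### 7.1 Looking ahead

A local heuristic does not rescue best-first search. In section 3, let the priority of a draw depend also on the exact probabilities of surviving $1,\dots,h$ further levels, from each vertex on the path to its source.

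Replace every edge in our windows by a path of $h+1$ edges, with the random choice made on the first. The imbalance is still at most $\kappa$. Outside the paths that end in a premature leaf, the look-ahead probabilities depend on depth alone. Steps inside those paths only waste time, and the remaining steps follow a schedule. The extra deterministic levels do not affect the argument of section 4. So Theorem 1(a) holds for these searches with $d/(h+1)$ in place of $d$ in the exponent.

### 7.2 Portfolios within rounds

Suppose that each round may time-share $M$ independently run schedules, chosen at the start of the round. A union bound in (3) shows that a round enters $O(\log2M)$ new windows in expectation. Hence $\Omega(d/(w^2\log2M))$ rounds are still necessary. For fixed $\kappa$ and polynomial $W$ and $M$, this is $\Omega(d/\log^3d)$. I do not know whether that further logarithmic saving can be attained.
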